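# At Which Cardinalities Is the Grounded Semantics Maximally Complex?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and San Mauro showed that, for countable argumentation frameworks, grounded acceptance is $\Pi^1_1$-complete, and so is as hard as reasoning under the stable semantics. We ask at which cardinalities $\kappa$ this happens, allowing reductions given by infinitary formulas of size $\kappa$. Classical arguments show that countable cofinality is necessary, and that it is sufficient when $\kappa$ is a strong limit. We prove that completeness at such a $\kappa$ survives the addition of any number of random reals, even when $\kappa$ ends up below the continuum. Over a model of GCH, we determine at every infinite cardinality how many arguments are needed to simulate stable reasoning by grounded reasoning, both in random and in Cohen extensions. It follows that completeness at $\aleph_\omega$ is not decided by cardinal arithmetic, and that Lusin's separation theorem can hold at $\aleph_\omega<2^{\aleph_0}$.

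## 1 Introduction

An abstract argumentation framework (AF) is a directed graph whose vertices are arguments and whose edges are attacks [7]. Two kinds of reasoning about such a graph stand out. The *grounded extension* is generated from below, by repeatedly accepting whatever has already been defended. A *stable extension* has to be searched for among all sets of arguments. For finite AFs, the first task takes polynomial time, while deciding whether a stable extension exists is NP-complete [6].

Andrews and San Mauro [1] discovered that this gap closes for countable AFs, where grounded acceptance is $\Pi^1_1$-complete. They also treated uncountable AFs, which arise for instance from cooperative games [7, 13]. Using a forcing argument that they credit to Schweber, they studied the grounded extension of such an AF by making the AF countable. This does not carry their completeness theorem along, since forcing preserves the grounded extension but may create stable extensions. We are thus led to ask:

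> *At which cardinalities is grounded reasoning as hard as stable reasoning, and how large is the gap at the others?*

We measure the gap by a cardinal $\mathrm{gr}(\kappa)$ (Definition 8). It is the least $\theta\geq\kappa$ such that the question "does this AF with $\kappa$ arguments have no stable extension?" can be translated, by propositional formulas of size $\theta$, into grounded acceptance in an AF with $\theta$ arguments. We always have $\kappa\le\mathrm{gr}(\kappa)\le 2^\kappa$, and $\mathrm{gr}(\kappa)=\kappa$ says exactly that grounded acceptance is $\Pi^1_1$-complete at $\kappa$. The finite analog of this equation is $\mathrm{coNP}\subseteq\mathrm{P/poly}$.

Part of the answer is classical. Chang and Moschovakis [4] proved that the inductive and the $\Pi^1_1$ relations on an infinite structure $(V_\alpha,\in)$ coincide exactly when $\alpha$ is a limit ordinal of cofinality $\omega$. In our setting their theorem takes the following form, for which we claim no novelty.

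**Theorem 1.** *Let $\kappa$ be an infinite cardinal.*

1. *If $\kappa=\omega$, or $\kappa$ is a strong limit of countable cofinality, then $\mathrm{gr}(\kappa)=\kappa$.*
2. *If $\kappa$ has uncountable cofinality, then $\mathrm{gr}(\kappa)>\kappa$.*

The proof of (1) guesses a witness in countably many small pieces and spends an argument on each possible piece. This requires $2^{<\kappa}=\kappa$. The same hypothesis underlies the separation theorems in the recent descriptive set theory of Dimonte and Motto Ros [5], while Hyttinen, Moreno and Väänänen [9] dispense with cardinal arithmetic in a theory for regular cardinals. One would expect the strong limit hypothesis in (1) to be necessary. Our main result shows that, consistently, it is not.

**Theorem 2.** *Let $\kappa<\lambda$ be infinite cardinals, and let $V[r]$ be obtained from $V$ by adding $\lambda$ random reals with the measure algebra. The following hold in $V[r]$.*

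1. *$\mathrm{gr}(\kappa)\le(2^\kappa)^V$.*
2. *If $\kappa$ is a strong limit of countable cofinality in $V$, then $\mathrm{gr}(\kappa)=\kappa$, although $\kappa<2^{\aleph_0}$.*

Cohen reals have the opposite effect, and we obtain two complete answers to our question.

**Theorem 3.** *Assume GCH, and let $\lambda$ be an uncountable regular cardinal. The extensions by $\lambda$ random reals and by $\lambda$ Cohen reals have the same cardinals, cofinalities and continuum function, with $2^{\aleph_0}=\lambda$. For every infinite cardinal $\kappa$:*

1. *In the random extension, $\mathrm{gr}(\kappa)=\kappa$ if $\kappa$ has countable cofinality, and $\mathrm{gr}(\kappa)=\kappa^+$ otherwise.*
2. *In the Cohen extension, $\mathrm{gr}(\kappa)=\kappa$ if $\kappa=\omega$ or $\kappa$ is a strong limit of countable cofinality, and $\mathrm{gr}(\kappa)=2^\kappa$ otherwise.*

In particular, if ZFC is consistent, then ZFC $+\ 2^{\aleph_0}=\aleph_{\omega+1}$ does not decide whether grounded acceptance is $\Pi^1_1$-complete at $\aleph_\omega$. We also obtain a consequence that does not mention argumentation.

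**Corollary 4.** *In the extension of Theorem 3(1), if $\kappa$ has countable cofinality, then any two disjoint $\kappa$-$\Sigma^1_1$ sets are separated by a $\kappa$-Borel set. In the extension of Theorem 3(2), this fails for every uncountable $\kappa<2^{\aleph_0}$.*

Sensitivity to forcing has precedents in this area. Barwise and Kunen [3] proved independence results about the ordinals that can be pinned down in $L_{\kappa^+\omega}$. The main novelty here is the positive direction: we know of no earlier instance of the Chang–Moschovakis phenomenon at a cardinal that is not a strong limit.

The idea behind Theorem 2 is to guess, for each piece of a witness, a ground-model *measure* for which that piece is random. There are few such measures. The difficulty is that grounded semantics only detects witnesses in forcing extensions, where the pieces may be badly correlated with each other and with the input. We repair this by a duality argument modeled on Kellerer's treatment of measures with given marginals [10].

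Section 2 collects background. Section 3 relates grounded acceptance to forcing and proves Theorem 1. Section 4 proves Theorem 2, and Section 5 gives the lower bounds needed for Theorem 3. Section 6 deals with separation. Routine codings and one classical argument are given in the appendix.

## 2 Background

We work in ZFC, and $\kappa,\theta,\lambda$ denote infinite cardinals.

### 2.1 Argumentation theory background

Let $\mathcal F$ be an AF with attack relation $\rightarrowtail$. For a set $S$ of arguments, $S^+$ is the set of arguments attacked by members of $S$. We say that $S$ *defends* $p$ if every attacker of $p$ is in $S^+$. The set $S$ is *self-defending* if it defends each of its members, and *admissible* if moreover $S\cap S^+=\emptyset$. It is *stable* if $S^+$ is its complement.

Put $\mathcal G_0=\emptyset$, let $\mathcal G_{\alpha+1}$ be the set of arguments defended by $\mathcal G_\alpha$, and take unions at limits. This sequence increases to the *grounded extension* $\mathcal G=\mathcal G(\mathcal F)$, the least set equal to the set of arguments it defends. If $\mathcal F$ has at most $\kappa$ arguments, then $\mathcal G=\mathcal G_\alpha$ for some $\alpha<\kappa^+$.

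**Lemma 5** ([1, §4.1]). *In any AF, the complement of $\mathcal G^+$ is the largest self-defending set.*

**Observation 6.** *The grounded extension is absolute for transitive models of a sufficiently large finite fragment of ZFC.*

Indeed, such a model computes each $\mathcal G_\alpha$ correctly and contains a stage at which the sequence stops.

### 2.2 Set theory background

A *formula* is built from propositional literals by conjunctions and disjunctions over arbitrary sets. Negation is defined by De Morgan's laws. The *size* of a formula is the number of its subformulas. The truth of a formula under an assignment is absolute.

**Definition 7.** A set $P\subseteq2^\kappa$ is *$\theta$-Borel* if it is defined by a formula of size at most $\theta$. It is *$\kappa$-$\Sigma^1_1$* if $P=\{x:\exists y\in2^\kappa\,\varphi(x,y)\}$ for some $\varphi$ of size at most $\kappa$. Complements of such sets are *$\kappa$-$\Pi^1_1$*.

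We freely replace $\kappa$ by other index sets of the same size. For example, the AFs on $\kappa$ are the points of $2^{\kappa\times\kappa}$.

**Definition 8.** A *$\theta$-template* consists of at most $\theta$ arguments, a distinguished argument $a$, and a formula $\varphi_{p,q}(x)$ of size at most $\theta$ for each pair of arguments. For $x\in2^\kappa$, let $\mathcal F_x$ be the AF in which $p\rightarrowtail q$ if and only if $\varphi_{p,q}(x)$ holds. The template *accepts* the set $\{x:a\in\mathcal G(\mathcal F_x)\}$, and such a set is called *$\theta$-grounded*.

We let $\mathrm{gr}(\kappa)$ be the least $\theta\geq\kappa$ such that every $\kappa$-$\Pi^1_1$ set is $\theta$-grounded.

Every $\theta$-Borel set is $\theta$-grounded: let a second argument attack $a$ exactly when the defining formula fails. Hence $\mathrm{gr}(\kappa)\le2^\kappa$. Grounded acceptance on $\kappa$ is itself $\kappa$-$\Pi^1_1$, since it asserts membership in every fixed-point. Thus $\mathrm{gr}(\kappa)=\kappa$ means that it is $\kappa$-$\Pi^1_1$-complete under $\kappa$-Borel reductions.

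The next two lemmas are proved in Appendix A.

**Lemma 9.** *Let $\kappa\le\theta$.*

1. *Every $\kappa$-$\Sigma^1_1$ set has the form $\{x:\exists y\in2^\kappa\bigwedge_{c<\kappa}C_c(x,y)\}$, where each $C_c$ is a nonempty disjunction of literals.*
2. *Some $\kappa$-$\Pi^1_1$ set is not $\kappa$-$\Sigma^1_1$.*
3. *We have $\mathrm{gr}(\kappa)\le\theta$ if and only if the set of AFs on $\kappa$ with no stable extension is $\theta$-grounded. The same holds for the set of AFs on $\kappa$ in which the argument $0$ lies in no admissible set.*

We say that $y\in2^J$ *meets* $C\subseteq J$ if $y(j)=1$ for some $j\in C$.

**Lemma 10.** *Let $(\kappa_n)_{n<\omega}$ be a nondecreasing, possibly constant, sequence of infinite cardinals with supremum $\kappa$. From this sequence one can define, absolutely, a set $J$, a partition of $J$ into* blocks *$J_n$ with $|J_n|\le\kappa_n$, and a family of* cells*, each contained in one block, with the following property. For every $\kappa$-$\Sigma^1_1$ set $P$ there is a set $\Gamma(x,y)$ of finite formulas such that*
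$$x\in P\iff\text{some }y\in2^J\text{ satisfies }\Gamma(x,y)\text{ and meets every cell.}$$

We write $y_n$ for $y{\restriction}J_n$.

In $2^I$, finite formulas define the clopen sets and countable formulas define the Baire sets. A *measure* on $2^I$ is a finite measure on the Baire sets. Every finitely additive finite measure on the clopen sets extends uniquely to a measure.

Baire sets and functions from $V$ are interpreted in extensions through their codes. Inclusions, inequalities and pointwise limits among them are preserved, by Mostowski absoluteness. Given a measure $\rho\in V$, a point is *$\rho$-random over $V$* if it avoids every $\rho$-null Baire set from $V$.

Let $\mu$ be the fair product measure on $2^\lambda$, let $\mathbb B_\lambda$ be its measure algebra, and let $r\in2^\lambda$ be the generic point. We use the following standard facts [8, 11].

* **(R1)** $\mathbb B_\lambda$ is ccc, and $r$ is $\mu$-random over $V$.
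* **(R2)** If $S\subseteq\lambda$ is in $V$, then $r{\restriction}(\lambda\setminus S)$ is generic over $V[r{\restriction}S]$ for that model's measure algebra of $2^{\lambda\setminus S}$.
* **(R3)** If $|J|\le\lambda$, the measure algebra of any probability measure $\nu$ on $2^J$ has a measure-preserving embedding into $\mathbb B_\lambda$. This follows from Maharam's theorem [8, §332]. Hence $\mathbb B_\lambda$ adds a $\nu$-random point.

## 3 Grounded acceptance and satisfiability by forcing

All our reductions come from the following lemma. It is the classical method of consistency properties (see [2]), expressed through self-defending sets. In the template it produces, each attack depends on only finitely many bits of the input.

**Lemma 11.** *If $\varphi(x,y)$ has size at most $\theta$, then the set of $x$ such that no forcing extension contains a $y$ satisfying $\varphi(x,y)$ is $\theta$-grounded.*

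*Proof.* Let $s$ range over finite sets of subformulas of $\varphi$. A set $D$ is a *demand* of $s$ if $\bigvee D\in s$, or if $D=\{\psi\}$ for a conjunct $\psi$ of a conjunction in $s$.

The arguments are $a$, $o$, all $b_s$, and all $c_{s,D}$ with $D$ a demand of $s$. The attacks are:

* $b_{\{\varphi\}}\rightarrowtail a$;
* $c_{s,D}\rightarrowtail b_s$;
* $b_{s\cup\{\psi\}}\rightarrowtail c_{s,D}$ for each $\psi\in D$;
* $o\rightarrowtail b_s$ if $s$ contains two complementary literals, or an $x$-literal that is false of $x$.

Thus $a\in\mathcal G$ if and only if $b_{\{\varphi\}}\in\mathcal G^+$.

Suppose that $\varphi(x,y)$ holds for some $y$ in a forcing extension. There, the arguments $b_s$ such that every member of $s$ is true form a self-defending set containing $b_{\{\varphi\}}$. By Lemma 5 and Observation 6, $a\notin\mathcal G$.

Conversely, suppose that $a\notin\mathcal G$. Force with $\mathbb P=\{s:\varphi\in s,\ b_s\notin\mathcal G^+\}$, ordered by reverse inclusion. By Lemma 5, if $s\in\mathbb P$, then $o$ does not attack $b_s$, and every demand of $s$ contains some $\psi$ with $s\cup\{\psi\}\in\mathbb P$.

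A demand of $s$ remains a demand of every superset of $s$. So the union $W$ of a generic filter contains $\varphi$, every conjunct of each of its conjunctions, and some disjunct of each of its disjunctions. It contains no complementary literals and no false $x$-literal. Make a $y$-variable true exactly when it belongs to $W$. By induction on formulas, every member of $W$ is then true. ∎

*Proof of Theorem 1.* (1) For $\kappa=\omega$, combine Lemma 11 with Mostowski absoluteness.

Otherwise, apply Lemma 10 to a $\kappa$-$\Sigma^1_1$ set $P$, with all $\kappa_n<\kappa$. Let $Z_n$ be the set of points of $2^{J_n}$ that meet every cell in $J_n$. The formula
$$\bigwedge\Gamma(x,y)\ \wedge\ \bigwedge_n\bigvee_{z\in Z_n}(y_n=z)$$
has size $\kappa$. For fixed $x$, its solutions in any extension are the paths through a tree in $V$. The nodes of this tree are the tuples in $Z_0\times\dots\times Z_{n-1}$ that falsify no member of $\Gamma$ whose variables they cover. Well-foundedness is absolute, so Lemma 11 shows that the complement of $P$ is $\kappa$-grounded.

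(2) By Lemma 9(2), it suffices to show that $\kappa$-grounded sets are $\kappa$-$\Sigma^1_1$. Assume that the arguments are ordinals below $\kappa$. Then $a\in\mathcal G$ if and only if there are a set $E\ni a$ and a well-founded relation $\prec$ on $\kappa$ such that each $p\in E$ is defended by $\{q\in E:q\prec p\}$.

Every countable subset of $\kappa$ is bounded. Hence $\prec$ is well-founded if and only if, for every $\beta<\kappa$, there is an order-preserving map from $(\beta,\prec)$ to $(\kappa,<)$. All these maps together form a single subset of $\kappa^3$, and the conditions on them are expressed by a formula of size $\kappa$. ∎

## 4 Completeness below the continuum

To use Lemma 11, we need a short formula that holds of all actual witnesses and rules out spurious ones. In the proof above, this formula listed the possible values of each $y_n$. After random forcing there are too many values, and we say only that each $y_n$ is random over $V$ for a suitable measure. The next theorem shows that this is enough.

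In $V$, fix $\kappa<\lambda$ and a set $J$ of size at most $\kappa$, partitioned into blocks $J_n$. For each $n$, fix a nonempty set $\mathcal M_n$ of measures on $2^{J_n}$ that is closed under addition. Call $y\in2^J$ *blockwise random* if, for every $n$, the point $y_n$ is $\rho$-random over $V$ for some $\rho\in\mathcal M_n$. No joint randomness of the blocks is required.

**Theorem 12.** *Let $\Gamma\in V[r]$ be a set of finite formulas with variables in $J$. If $\Gamma$ has a blockwise random solution in some forcing extension of $V[r]$, then it has one in $V[r]$.*

We work in $V$. Fix a name $\dot\Gamma$ and a Baire set $b\subseteq2^\lambda$ of positive measure that forces the hypothesis. By density, it suffices to find a condition below $b$ that forces the conclusion.

Choose an iteration $\mathbb C=(\mathbb B_\lambda{\restriction}b)*\dot{\mathbb Q}$ and a $\mathbb C$-name $\dot y$ for a blockwise random solution of $\dot\Gamma$. In Sections 4.1 and 4.2, "forced" means forced by every condition of $\mathbb C$. We first choose one measure for each block, and then couple these measures with $\mu$.

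### 4.1 Choosing the measures

Let $\tau$ be a $\mathbb C$-name for a number in $[0,1]$. A *majorant* of $\tau$ is a Baire function $h:2^\lambda\to[0,1]$ such that $\tau\le h(\dot r)$ is forced. Define
$$E^*(\tau)=\inf\Big\{\int_b h\,d\mu: h\text{ is a majorant of }\tau\Big\}.$$
Majorants are closed under countable infima. So the infimum is attained by a majorant $\tau^*$, which lies below every other majorant almost everywhere on $b$. The functional $E^*$ is monotone and convex, and $E^*(1)=\mu(b)$.

**Lemma 13.**

1. *If $\tau\le\liminf_k\tau_k$ is forced, then $E^*(\tau)\le\liminf_kE^*(\tau_k)$.*
2. *Let $(\tau_d)_{d\in D}\in V$ be indexed by a directed set. If it is forced to be increasing with supremum $\tau$, then $E^*(\tau)=\sup_dE^*(\tau_d)$.*

*Proof.* (1) The function $\liminf_k\tau_k^*$ is a majorant of $\tau$, so Fatou's lemma applies.

(2) Let $s=\sup_dE^*(\tau_d)$. Choose $d_0\le d_1\le\cdots$ with $E^*(\tau_{d_k})\to s$, and put $h=\sup_k\tau_{d_k}^*$. Then $\int_bh\,d\mu=s$.

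Given $d\in D$, directedness yields $\int_b\max(\tau_d^*,\tau_{d_k}^*)\,d\mu\le s$ for every $k$. Hence $\int_b\max(\tau_d^*,h)\,d\mu\le s$, and so $\tau_d^*\le h$ almost everywhere on $b$. Since $\dot r$ is a random point of $b$, the function $h$ is a majorant of every $\tau_d$, and therefore of $\tau$. ∎

For $\vec\rho=(\rho_i)_{i<n}$ with $\rho_i\in\mathcal M_i$, let
$$T(\vec\rho)=\Big\{f=(f_i)_{i<n}\in\bigoplus_{i<n}L^2(\rho_i):0\le f_i\le1\Big\}.$$
This is a closed, bounded, convex subset of a Hilbert space, so it is weakly compact.

For $f\in T(\vec\rho)$, let $\tau(\vec\rho,f)$ name the number
$$\max\Big(0,\ 1-\sum_{i<n}f_i(\dot y_i)\Big)$$
if $\dot y_i$ is $\rho_i$-random over $V$ for all $i<n$, and the number $0$ otherwise. This does not depend on the choice of Baire representatives for the $f_i$. Put
$$L(\vec\rho,f)=\sum_{i<n}\int f_i\,d\rho_i+E^*\big(\tau(\vec\rho,f)\big).$$

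The function $L(\vec\rho,\cdot)$ is convex. It is also lower semicontinuous in norm. Indeed, every norm-convergent sequence has a subsequence converging almost everywhere, hence at all random points, and Lemma 13(1) applies. Therefore $L(\vec\rho,\cdot)$ is weakly lower semicontinuous and attains its minimum on $T(\vec\rho)$. We call this minimum $\mathrm{cap}(\vec\rho)$. For the empty sequence it equals $\mu(b)$.

**Lemma 14.** *If $\mathrm{cap}(\vec\rho)>\gamma>0$, where $\vec\rho$ has length $n$, then $\mathrm{cap}(\vec\rho^{\,\frown}\sigma)>\gamma$ for some $\sigma\in\mathcal M_n$.*

*Proof.* Suppose not. For $\sigma\in\mathcal M_n$, consider the weakly compact set
$$K_\sigma=\{f\in T(\vec\rho):L(\vec\rho^{\,\frown}\sigma,\ f^\frown0)\le\gamma\}.$$

We first show that $K_\sigma$ is nonempty. For each integer $k\geq1$ we have $k\sigma\in\mathcal M_n$, so there are $f^k$ and $g^k$ with
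$$L(\vec\rho^{\,\frown}k\sigma,\ (f^k)^\frown g^k)\le\gamma.$$
In particular, $\int g^k\,d\sigma\le\gamma/k$, so $g^k\to0$ in $L^2(\sigma)$. Since $\sigma$ and $k\sigma$ have the same null sets, we also have $L(\vec\rho^{\,\frown}\sigma,(f^k)^\frown g^k)\le\gamma$. A weak cluster point of the sequence $(f^k)^\frown g^k$ has the form $f^\frown0$, and lower semicontinuity gives $f\in K_\sigma$.

The set $\mathcal M_n$ is directed under the setwise order. If $\sigma\le\sigma'$, then every $\sigma$-random point is $\sigma'$-random. Thus $\tau(\vec\rho^{\,\frown}\sigma,f^\frown0)$ increases with $\sigma$, and $K_\sigma$ decreases. By compactness, some $f$ belongs to every $K_\sigma$.

Finally, $\dot y_n$ is forced to be random for some member of $\mathcal M_n$. It is therefore forced that
$$\tau(\vec\rho,f)=\sup_{\sigma\in\mathcal M_n}\tau(\vec\rho^{\,\frown}\sigma,\ f^\frown0).$$
Lemma 13(2) now gives $L(\vec\rho,f)\le\gamma$, a contradiction. ∎

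Put $\gamma=\mu(b)/2$. By Lemma 14, we can fix in $V$ a sequence of measures $\rho_n\in\mathcal M_n$ such that
$$\mathrm{cap}(\rho_0,\dots,\rho_{n-1})>\gamma\quad\text{for every }n.\tag{$*$}$$

### 4.2 Coupling the measures

For each finite formula $\chi$, choose a Baire set $b_\chi\subseteq2^\lambda$ representing the Boolean value of "$\chi\in\dot\Gamma$". There are at most $\kappa$ such formulas. So there is $S\subseteq\lambda$ of size at most $\kappa$ such that $b$ and all the $b_\chi$ depend only on coordinates in $S$.

Let $\mathcal B$ be the algebra of Baire subsets of $b$ that depend only on $S$. We identify subsets of $2^{J_n}$ with their cylinders in $2^J$, and write $[\chi]$ for the set defined by $\chi$.

**Lemma 15.** *There is a function $\pi(B,C)\in[0,1]$, defined for $B\in\mathcal B$ and clopen $C\subseteq2^J$ and finitely additive in each variable, such that:*

1. *$\pi(B,2^J)\le\mu(B)$ for all $B\in\mathcal B$;*
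2. *$\pi(b,C)\le\rho_n(C)$ for all $n$ and all clopen $C\subseteq2^{J_n}$;*
3. *$\pi(b\cap b_\chi,[\neg\chi])=0$ for all finite $\chi$;*
4. *$\pi(b,2^J)\geq\gamma$.*

*Proof.* All these requirements are closed in the product topology. By Tychonoff's theorem, it suffices to satisfy additivity, (1), (4), and finitely many instances of (2) and (3).

Choose $n$ larger than the indices in these instances, and a finite set $F\subseteq J_0\cup\dots\cup J_{n-1}$ containing all the coordinates they involve. Choose a finite partition $\mathcal P\subseteq\mathcal B$ of $b$ whose pieces are contained in or disjoint from each relevant $b_\chi$. Call $(B,u)\in\mathcal P\times2^F$ *allowed* if $u$ satisfies every relevant $\chi$ with $B\subseteq b_\chi$.

Consider the linear program that maximizes the total mass of a nonnegative function $m$ on the allowed pairs, subject to
$$\sum_um(B,u)\le\mu(B)\qquad(B\in\mathcal P),$$
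$$\sum_B\sum_{u\supseteq v}m(B,u)\le\rho_i([v])\qquad(i<n,\ v\in2^{F\cap J_i}).$$
Here $[v]$ is the set of extensions of $v$. By duality, the optimum equals the minimum of
$$\sum_Bh(B)\mu(B)+\sum_{i<n}\sum_vf_i(v)\rho_i([v])$$
over nonnegative $h$ and $f_i$ satisfying $h(B)+\sum_{i<n}f_i(u{\restriction}J_i)\geq1$ for all allowed $(B,u)$. Truncating, we may assume that $h,f_i\le1$.

View $h$ as a function on $2^\lambda$ that vanishes off $b$, and view $f_i$ as a function on $2^{J_i}$. Since $\dot y$ is forced to satisfy $\dot\Gamma$, it is forced that the piece containing $\dot r$ and the assignment $\dot y{\restriction}F$ form an allowed pair. Thus $h$ is a majorant of $\tau((\rho_i)_{i<n},f)$. By $(*)$, the optimum exceeds $\gamma$.

Take an optimal $m$, and let $\bar u\in2^J$ be the extension of $u$ by zeros. Then
$$\pi(B',C)=\sum_{\substack{(B,u)\text{ allowed}\\ \mu(B)>0,\ \bar u\in C}}m(B,u)\,\frac{\mu(B'\cap B)}{\mu(B)}$$
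satisfies the chosen requirements. ∎

*Proof of Theorem 12.* By Lemma 15(1), each $\pi(\cdot,C)$ is bounded by $\mu$. It is therefore countably additive and has a Baire density $p_C$, which we take to depend only on $S$ and to vanish off $b$. By (4), the set $b'=\{p_{2^J}>0\}\subseteq b$ has positive measure. We show that $b'$ forces the conclusion.

Let $r\in b'$ be generic. In $V[r{\restriction}S]$, put $\nu(C)=p_C(r)$. Each instance of additivity holds almost everywhere, and so holds at $r$. Hence $\nu$ extends, in that model, to a nonzero measure on $2^J$. By (3), we have $\nu([\neg\chi])=0$ for every $\chi\in\Gamma$.

Let $N\subseteq2^{J_n}$ be a $\rho_n$-null Baire set from $V$. In $V$, choose clopen sets $C_k\subseteq2^{J_n}$ with $\sum_k\rho_n(C_k)<\infty$ and $N\subseteq\limsup_kC_k$. By (2), the function $\sum_kp_{C_k}$ is integrable, so it is finite at $r$. Thus $\sum_k\nu(C_k)<\infty$, and $N$ is $\nu$-null.

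Since $|S|\le\kappa<\lambda$, facts (R2) and (R3) give a point $y\in V[r]$ that is $\nu$-random over $V[r{\restriction}S]$. It satisfies $\Gamma$, and each $y_n$ is $\rho_n$-random over $V$. ∎

### 4.3 Concluding the upper bounds

*Proof of Theorem 2.* In $V$, fix a sequence $(\kappa_n)$ as in Lemma 10, together with its blocks and cells, and put $\theta=\sum_n2^{\kappa_n}$. We show that $\mathrm{gr}(\kappa)\le\theta$ in $V[r]$. The constant sequence then gives (1). For uncountable $\kappa$, a sequence with all $\kappa_n<\kappa$ gives (2). The case $\kappa=\omega$ of (2) is Theorem 1(1).

Let $\mathcal M_n$ be the set of measures $\rho\in V$ on $2^{J_n}$ such that every cell in $J_n$ has a countable subset that is met by $\rho$-almost every point. This set is closed under addition. A blockwise random point meets every cell.

Conversely, suppose that $y\in V[r]$ meets every cell. Choose a condition $b$ in the generic filter that forces this of a name $\dot y$, and define in $V$
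$$\rho_n(C)=\mu\big(b\wedge[\![\dot y_n\in C]\!]\big).$$
By the ccc, $\rho_n\in\mathcal M_n$. Moreover, $b$ forces $\dot y_n$ to avoid every $\rho_n$-null Baire set from $V$. So, within $V[r]$, meeting every cell is equivalent to being blockwise random.

In $V$, there are at most $2^{\kappa_n}$ measures on $2^{J_n}$ and at most $2^{\kappa_n}$ countable formulas with variables in $J_n$. Hence blockwise randomness is expressed, in every extension, by the following formula of size at most $\theta$:
$$R(y)=\bigwedge_n\ \bigvee_{\rho\in\mathcal M_n}\ \bigwedge\{\neg\psi(y_n):\psi\in V\text{ is countable and }\rho([\psi])=0\}.$$

Now let $P$ be a $\kappa$-$\Sigma^1_1$ set in $V[r]$, and let $\Gamma\in V[r]$ be given by Lemma 10. For $x\in V[r]$, we have $x\in P$ if and only if $\bigwedge\Gamma(x,y)\wedge R(y)$ has a solution in $V[r]$. By Theorem 12, this holds if and only if it has a solution in some forcing extension of $V[r]$. Lemma 11, applied in $V[r]$, shows that the complement of $P$ is $\theta$-grounded. ∎

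## 5 Lower bounds from Cohen reals

With Cohen reals, either of two incompatible witnesses can be hidden in a graph that is generic over the template.

Let $\mathbb D$ consist of the triples $(u,c,z)$ in which $u\subseteq\omega_1$ is finite, $c:u\to\omega$, and $z:[u]^2\to2$, ordered by extension. This is a presentation of the forcing that adds $\aleph_1$ Cohen reals. Write $\mathrm{MA}_\theta(\mathbb D)$ for the statement that every condition belongs to a filter meeting any $\theta$ given dense sets.

**Theorem 16.** *Assume $\theta\geq\aleph_1$ and $\mathrm{MA}_\theta(\mathbb D)$. No $\theta$-grounded set of graphs on $\omega_1$ contains all graphs with an uncountable clique and omits all countably chromatic graphs. Consequently, $\mathrm{gr}(\kappa)>\theta$ for every uncountable $\kappa$.*

*Proof.* Fix a $\theta$-template whose arguments are ordinals below $\theta$. Take a transitive model $M$ of a sufficiently large finite fragment of ZFC, of size $\theta$, that contains $\omega_1$ and the template.

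Let $\mathbb G\in M$ consist of the graphs on finite subsets of $\omega_1$, where a stronger condition contains a weaker one as an induced subgraph. Let $\dot x$ name the generic graph. Choose $g\in\mathbb G$, with vertex set $u_0$, that decides over $M$ whether $a\in\mathcal G(\mathcal F_{\dot x})$.

For $(u,c,z)\in\mathbb D$ and $e\in\{0,1\}$, define a graph on $u$ by
$$x_e(\{\alpha,\beta\})=\begin{cases}e&\text{if }c(\alpha)=c(\beta),\\ z(\{\alpha,\beta\})&\text{otherwise.}\end{cases}$$
Every extension of $x_e$ in $\mathbb G$ is produced by some extension of $(u,c,z)$: give the new vertices distinct unused colors, and copy the new pairs into $z$. So, for each dense $D\subseteq\mathbb G$, the conditions with $x_e\in D$ are dense in $\mathbb D$.

Take a filter that meets these dense sets for all $D\in M$ and both values of $e$, and that contains a condition $(u_0,c_0,g)$ with $c_0$ injective. It produces a coloring $c:\omega_1\to\omega$ and graphs $x_0,x_1$ on $\omega_1$. Each of these graphs is generic over $M$ and extends $g$. By the forcing theorem and Observation 6, the template accepts both or neither.

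The color classes are independent in $x_0$, so $x_0$ is countably chromatic. They are cliques in $x_1$, and one of them is uncountable. This proves the first assertion.

For the second, code graphs on $\omega_1$ using $\omega_1$ of the coordinates of $2^\kappa$. The graphs that are not countably chromatic then form a $\kappa$-$\Pi^1_1$ set. A $\theta$-template for it, with the unused coordinates set to $0$, would contradict the first assertion. ∎

**Corollary 17.** *Under Martin's Axiom, $\mathrm{gr}(\kappa)=2^\kappa$ for every uncountable $\kappa<2^{\aleph_0}$.*

*Proof.* Theorem 16 applies to every uncountable $\theta<2^{\aleph_0}$, and Martin's Axiom gives $2^\kappa=2^{\aleph_0}$. ∎

*Proof of Theorem 3.* Both forcings are ccc, and counting names gives $2^\kappa=\max(\lambda,\kappa^+)$ in both extensions. For $\kappa=\omega$ and for $\kappa\geq\lambda$, the stated values follow from Theorem 1 and the bound $\mathrm{gr}(\kappa)\le2^\kappa$.

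Suppose that $\omega<\kappa<\lambda$. In the random extension, Theorem 2(2) handles countable cofinality. For uncountable cofinality, Theorems 1(2) and 2(1) give $\kappa<\mathrm{gr}(\kappa)\le\kappa^+$.

In the Cohen extension, $\mathrm{MA}_\theta(\mathbb D)$ holds whenever $\aleph_1\le\theta<\lambda$. Indeed, any $\theta$ dense sets belong to a model generated by $\theta$ of the Cohen reals, and $\aleph_1$ of the remaining ones give a generic filter through any prescribed condition. Theorem 16 yields $\mathrm{gr}(\kappa)\geq\lambda=2^\kappa$. ∎

## 6 Boundedness and separation

Completeness also constrains how long the grounding process can take on a $\kappa$-$\Sigma^1_1$ family of inputs. The proof, in Appendix B, adapts the usual comparison of stages of inductive definitions [12].

**Theorem 18.** *Suppose that $\mathrm{gr}(\kappa)=\kappa$, and that a $\kappa$-template accepts every member of a $\kappa$-$\Sigma^1_1$ set $P$. Then there is one $\alpha<\kappa^+$ such that $a\in\mathcal G_\alpha(\mathcal F_x)$ for all $x\in P$.*

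*Proof of Corollary 4.* In the random extension, let $P$ and $Q$ be disjoint $\kappa$-$\Sigma^1_1$ sets. By Theorem 3(1), some $\kappa$-template accepts the complement of $Q$. For the ordinal $\alpha$ given by Theorem 18, the set $\{x:a\in\mathcal G_\alpha(\mathcal F_x)\}$ contains $P$ and misses $Q$. It is $\kappa$-Borel, since induction on $\beta<\kappa^+$ shows that $\{x:p\in\mathcal G_\beta(\mathcal F_x)\}$ is $\kappa$-Borel for every argument $p$.

In the Cohen extension, the graphs on $\omega_1$ with an uncountable clique and the countably chromatic graphs form disjoint $\kappa$-$\Sigma^1_1$ sets. A $\kappa$-Borel separator would be $\kappa$-grounded, contrary to Theorem 16. ∎

Our examples in which $\mathrm{gr}(\kappa)=\kappa$ and $\kappa$ is not a strong limit all lie below the continuum, and we do not know whether this is necessary. Under the Continuum Hypothesis, does $\mathrm{gr}(\aleph_\omega)=\aleph_\omega$ imply that $\aleph_\omega$ is a strong limit?

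## References

[1] U. Andrews and L. San Mauro. On the complexity of the grounded semantics for infinite argumentation frameworks. *TARK 2025*; arXiv:2511.22376.

[2] J. Barwise. *Admissible Sets and Structures.* Springer, 1975.

[3] J. Barwise and K. Kunen. Hanf numbers for fragments of $L_{\infty\omega}$. *Israel J. Math.* 10, 1971.

[4] C. C. Chang and Y. N. Moschovakis. The Suslin–Kleene theorem for $V_\kappa$ with cofinality$(\kappa)=\omega$. *Pacific J. Math.* 35, 1970.

[5] V. Dimonte and L. Motto Ros. *Generalized Descriptive Set Theory at Singular Cardinals of Countable Cofinality.* arXiv:2511.16188.

[6] Y. Dimopoulos and A. Torres. Graph theoretical structures in logic programs and default theories. *Theoret. Comput. Sci.* 170, 1996.

[7] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77, 1995.

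[8] D. H. Fremlin. *Measure Theory*, Volumes 3 and 5. Torres Fremlin.

[9] T. Hyttinen, M. Moreno and J. Väänänen. On Borel subsets of generalized Baire spaces. arXiv:2507.15427.

[10] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 1984.

[11] K. Kunen. Random and Cohen reals. In *Handbook of Set-Theoretic Topology*, North-Holland, 1984.

[12] Y. N. Moschovakis. *Elementary Induction on Abstract Structures.* North-Holland, 1974.

[13] A. P. Young, D. Kohan Marzagão and J. Murphy. Applying abstract argumentation theory to cooperative game theory. arXiv:1905.10922.

## A Additional details for Section 2

*Proof of Lemma 9.* (1) We use Tseitin's translation. Introduce a new existentially quantified variable $u_\psi$ for each subformula $\psi$ of $\varphi$, and take the following clauses:

* $u_\varphi$;
* $\neg u_\psi\vee\psi$, for each literal $\psi$;
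* $\neg u_\psi\vee u_{\psi'}$, for each conjunct $\psi'$ of a conjunction $\psi$;
* $\neg u_\psi\vee\bigvee_{\psi'\in D}u_{\psi'}$, for each disjunction $\psi=\bigvee D$.

An assignment satisfies $\varphi$ exactly when it extends to a solution of these clauses. Rename the variables, and repeat clauses if necessary.

(2) Let $e\in2^\kappa$ code a system of $\kappa$ clauses by recording which literals occur in which clause. Let $Q$ be the set of $e$ such that the system coded by $e$ has no solution $y$ when $x=e$. This set is $\kappa$-$\Pi^1_1$. If it were $\kappa$-$\Sigma^1_1$, a code $e$ for the system given by (1) would satisfy $e\in Q\iff e\notin Q$.

(3) Both sets are $\kappa$-$\Pi^1_1$, which gives one direction. For the other, we use the standard reduction from satisfiability [6].

Given a system as in (1), take as arguments the $y$-literals, the clauses, and two further arguments $o$ and $a$. Each $y$-literal attacks its negation and the clauses containing it. Each clause attacks itself and $a$. The argument $o$ attacks the clauses containing an $x$-literal that is true of $x$.

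The true $y$-literals of a solution, together with $o$ and $a$, form a stable and hence admissible set. Conversely, a stable set, or an admissible set containing $a$, contains no clause and attacks every clause. Its literals are consistent, so they extend to a solution.

Identify the arguments with $\kappa$ so that $a=0$. Each attack is given by a formula in $x$ of size at most $\kappa$. Substituting these formulas into a $\theta$-template for either set gives a $\theta$-template for the complement of the original $\kappa$-$\Sigma^1_1$ set. ∎

*Proof of Lemma 10.* Use Lemma 9(1), and write $C_c=\bigvee_{i<\kappa}\ell_{c,i}$, repeating literals as needed. Let $J$ consist of the original witness variables $w_\xi$ for $\xi<\kappa$, together with new variables $e_{c,m}$ and $d_{c,m,i}$ for $c<\kappa$, $m<\omega$ and $i<\kappa_m$.

The cells are the sets $\{e_{c,m}:m<\omega\}$ and $\{d_{c,m,i}:i<\kappa_m\}$. Let $\Gamma$ consist of the formulas
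$$(e_{c,m}\wedge d_{c,m,i})\rightarrow\ell_{c,i}.$$
A solution of $\Gamma$ that meets every cell satisfies every $C_c$.

Conversely, suppose that each $C_c$ has a true literal $\ell_{c,i(c)}$. Choose $m(c)$ with $i(c)<\kappa_{m(c)}$. Among the new variables, make exactly the following true: $e_{c,m(c)}$, $d_{c,m(c),i(c)}$, and $d_{c,m,0}$ for $m\neq m(c)$. This satisfies $\Gamma$ and meets every cell.

Finally, let $n(\xi)$ be the least $n$ with $\xi<\kappa_n$. Put $w_\xi$ in $J_{n(\xi)}$, put $e_{c,m}$ in $J_{n(c)}$, and put $d_{c,m,i}$ in $J_{\max(n(c),m)}$. Then $|J_n|\le\kappa_n$, each cell lies in one block, and only $\Gamma$ depends on $P$. ∎

## B Additional details for Section 6

*Proof of Theorem 18.* Given AFs $\mathcal F'$ and $\mathcal F$, call a relation $Z$ between their arguments a *simulation* if every $(p',p)\in Z$ has the following property. For each attacker $q'$ of $p'$ there is an attacker $q$ of $p$ such that, for each attacker $w$ of $q$, some attacker $w'$ of $q'$ has $(w',w)\in Z$.

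If $(p',p)$ belongs to a simulation, then induction on $\alpha$ shows that $p\in\mathcal G_\alpha(\mathcal F)$ implies $p'\in\mathcal G_\alpha(\mathcal F')$.

On the other hand, the relation
$$Z_0=\{(p',p):\exists\alpha\ (p'\in\mathcal G_\alpha(\mathcal F')\text{ and }p\notin\mathcal G_\alpha(\mathcal F))\}$$
is a simulation. Indeed, for $(p',p)\in Z_0$, the least witnessing ordinal is a successor $\beta+1$. Some attacker $q$ of $p$ has no attacker in $\mathcal G_\beta(\mathcal F)$, whereas every attacker $q'$ of $p'$ has an attacker $w'\in\mathcal G_\beta(\mathcal F')$. Then $(w',w)\in Z_0$ for every attacker $w$ of $q$.

Suppose that the conclusion of the theorem fails. By Lemma 9(2), choose a $\kappa$-$\Pi^1_1$ set $Q$ that is not $\kappa$-$\Sigma^1_1$. Since $\mathrm{gr}(\kappa)=\kappa$, some $\kappa$-template $z\mapsto\mathcal F'_z$, with distinguished argument $a'$, accepts $Q$. We claim that
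$$z\in Q\iff\text{for some }x\in P,\text{ a simulation between }\mathcal F'_z\text{ and }\mathcal F_x\text{ contains }(a',a).$$
The right side implies the left because $a\in\mathcal G(\mathcal F_x)$ for all $x\in P$. If $z\in Q$, then $a'\in\mathcal G_\alpha(\mathcal F'_z)$ for some $\alpha<\kappa^+$. By assumption, some $x\in P$ has $a\notin\mathcal G_\alpha(\mathcal F_x)$, and then $Z_0$ is the required simulation.

The right side is a $\kappa$-$\Sigma^1_1$ condition on $z$, which contradicts the choice of $Q$. ∎
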